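**Research Article**

Claude

*Autonomous unpublished manuscript*

# Linear Bounds on the Local Arity of Composite Maximum Functions and a Threshold between $C^{1,1}$ and $C^2$ Data

The median equation of a mixed complementarity problem is built from maxima with two arguments each. We ask how many arguments per maximum a general composite maximum function of $n$ variables needs locally, when the smoothness of its data must be preserved. For data with Lipschitz gradients, the answer is $n+1$, as in the Wang–Sun theorem for affine data. For $C^r$ data with $2\le r<\infty$, we prove that $(n+1)(11+2\log_2r)$ arguments suffice, but that $n+1$ in general do not. Explicit maxima of polynomials of degree at most two need $n+2$ arguments for $n\ge57$, and $3n/2-O(n^{2/3})$ arguments asymptotically, in every representation with $C^2$ data. For finite $r$ large enough in terms of $n$, at least $2n-2$ arguments are needed. In particular, $n+1$ fails in four variables for $11\le r<\infty$.

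## 1. Introduction

*1.1. Background and Motivation.* The mixed complementarity problem (MCP) for a smooth map $F$ on a box $\prod_i[l_i,u_i]$ is equivalent to
$$x_i-\operatorname{mid}(l_i,u_i,x_i-F_i(x))=0,\qquad i=1,\dots,n. \tag{1}$$
To obtain generalized Jacobians for their Levenberg–Marquardt algorithm, Song and Gao [1] express each median through two maxima of two functions. They then work with the larger class of *composite maximum functions*
$$f(x)=g\Big(\max_{j\in I_1}h_{1j}(x),\dots,\max_{j\in I_L}h_{Lj}(x)\Big), \tag{2}$$
where $g$ and $h_{lj}$ are smooth and the index sets are finite; see also [2, 3]. It is natural to ask how much of this generality is needed.

We call $\max_l|I_l|$ the *arity* of (2), and say that (2) is of class $\mathcal F$ if $g$ and all $h_{lj}$ are. Let $A(n,\mathcal F)$ be the least $q\le\infty$ such that every function (2) of class $\mathcal F$ in $n$ variables has, near each point, a representation of class $\mathcal F$ and arity at most $q$. The number $L$ is unrestricted. We prove that
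$$A(n,C^{1,1})=n+1, \tag{3}$$
$$\tfrac32n-O(n^{2/3})\le A(n,C^r)\le(n+1)(11+2\log_2r),\qquad 2\le r<\infty, \tag{4}$$
and that $A(n,C^r)\ge2n-2$ for $r_0(n)\le r<\infty$.

*1.2. Related Work and Challenge.* Wang and Sun [4] showed that every continuous piecewise affine function on $\mathbb R^n$ is a signed sum of maxima of $n+1$ affine functions. This is optimal, since $\max(0,x_1,\dots,x_n)$ is not a linear combination of maxima of $n$ affine functions [5, Theorem 5.4]; see also [6]. The minimal arity of a given piecewise affine function is determined in [7].

For polynomials $u_j$, the Bröcker–Scheiderer theorem [8] describes the set $\{\max_ju_j<0\}$ by $n$ strict polynomial inequalities. This suggests that the bound $n+1$ might persist for nonlinear data. Lai, Lim, and Ren [9] recently disproved the Pierce–Birkhoff conjecture, but their function has no max–min expression in polynomials at all, whereas our examples are themselves maxima. We know of no earlier arity bound that preserves Lipschitz gradients or $C^r$ smoothness for finite $r\ge2$, and of no earlier example needing more than $n+1$ arguments.

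The affine proof uses one linear dependence, valid on the whole space. For nonlinear data, the dependence varies with the point and the scale, and infinitely many local identities must be merged into finitely many. We start from the inclusion–exclusion identity of [4, 5], and use Whitney covers [10, 11], Warren's count of sign patterns [12], and quantitative general position [13, 14]. For the lower bounds, we adapt the alternating sums over oriented flags in [7]. Testing a representation through its terms of degree at most two is also a step in [9].

Section 2 collects the tools. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 returns to complementarity problems.

## 2. Preliminaries

Fix an integer $r\ge1$ and a continuous, concave, nondecreasing $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Put $\Omega(t)=t^r\omega(t)$. Let $C^{r,\omega}$ be the Banach space of functions on $\mathbb R^n$ with bounded derivatives up to order $r$, whose $r$th derivatives have modulus of continuity $O(\omega)$. The same symbol denotes the corresponding local class. The choice $\omega(t)=t$ gives $C^{r,1}$, and finitely many $C^r$ functions always lie locally in a common $C^{r,\omega}$. We use the Euclidean norm on $\mathbb R^n$ and the maximum norm on $\mathbb R^m$.

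For a closed set $Z\subseteq\mathbb R^n$, put $d=\min\{1,\operatorname{dist}(\cdot,Z)\}$. Let $X_Z$ be the Banach space of $C^{r,\omega}$ maps $\mathbb R^n\to\mathbb R^m$ whose derivatives of orders $0,\dots,r$ vanish on $Z$.

For $0<\lambda\le\lambda_0=1/100$, Whitney's construction (cf. [11, Chapter VI]) gives a *$\lambda$-cover* of $\mathbb R^n\setminus Z$. It consists of closed balls $B=B(x_B,\lambda d_B)$, $d_B=d(x_B)$, divided into finitely many classes, in each of which the balls $4B$ are disjoint. There is a smooth partition of unity $\theta_B$ supported in $2B$. There are also smooth cutoffs $0\le\zeta_B\le1$, equal to $1$ on $2B$ and supported in $3B$. The derivatives of order $j$ of both are $O(d_B^{-j})$. We take $\lambda=\lambda_0$ unless stated otherwise. The following properties are standard.

(i) If $\psi\in X_Z$, then $|\partial^\alpha\psi|\le C\|\psi\|\Omega(d)d^{-|\alpha|}$ off $Z$, for $|\alpha|\le r$.

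(ii) Let $\|h_B\|\le M$ and $|\partial^\alpha h_B|\le M\Omega(d_B)d_B^{-|\alpha|}$ on $4B$, for $|\alpha|\le r$. Then $\sum\theta_Bh_B$ and $\sum\zeta_Bh_B$ belong to $X_Z$, with norms at most $CM$.

Indeed, (i) is Taylor's theorem. For (ii), use Leibniz's rule, the inequality $t\omega(d_B)/d_B\le\omega(t)$ for $t\le d_B$, and bounded overlap. In particular, multiplication by any subsum of $\sum\theta_B$ preserves $X_Z$. Also, $\varphi_Z=\sum\Omega(d_B)\theta_B$ is comparable to $\Omega(d)$, and $\varphi_Zv\in X_Z$ for $v\in\mathbb R^m$.

We use three published results.

(R1) (Warren [12]) If $s\ge\nu$, then $s$ polynomials of degree at most $r$ in $\nu$ variables realize at most $(4\mathrm ers/\nu)^\nu$ sign patterns without zero entries.

(R2) (Wongkew [13]) Let a real algebraic set of dimension $\nu$ in $\mathbb R^N$ be defined by polynomials of degree at most $r$. Its intersection with a ball of radius $R$ can be covered by $C(N,r,R)\eta^{-\nu}$ balls of radius $\eta\le1$.

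(R3) (Whitney [10]) Let $\Gamma$ be compact, and let $P_x$, $x\in\Gamma$, be polynomials of degree at most $r$. Suppose that $\partial^\beta(P_x-P_{x'})(x)=o(|x-x'|^{r-|\beta|})$ uniformly, for $|\beta|\le r$. Then some $C^r$ function has Taylor polynomial $P_x$ at every $x\in\Gamma$.

The letter $J$ always denotes a nonempty proper subset of $\{1,\dots,m\}$, with indicator vector $\mathbf 1_J$. Inclusion–exclusion gives
$$b_J(v):=\Big(\min_{j\in J}v_j-\max_{j\notin J}v_j\Big)_+=\sum_{T\subseteq J}(-1)^{|T|+1}\max_{j\in J^c\cup T}v_j. \tag{5}$$
If $a\ne0$, $\sum a_j=0$, and $J=\{j:a_j>0\}$, then
$$a^Tv\le0\quad\Longrightarrow\quad b_J(v)=0. \tag{6}$$
Otherwise, some $\theta$ would satisfy $\min_Jv>\theta>\max_{J^c}v$, giving $a^Tv=\sum a_j(v_j-\theta)>0$.

**Lemma 1.** *A function (2) of class $C^{r,\omega}$ is locally a difference of two maxima of finitely many $C^{r,\omega}$ functions.*

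*Proof.* Discard the $h_{lj}$ that are inactive at the given point. For large $K$, both $g(v)+K\sum v_l$ and $K\sum v_l$ are nondecreasing in each variable on a cube around the vector of maxima. Each therefore commutes with the maxima in (2). Their difference is $g$. □

## 3. The Arity Reduction and Its Upper Bound

Put $q(n,1)=n+1$, and $q(n,r)=\lfloor(n+1)(11+2\log_2r)\rfloor$ for $r\ge2$. In this section, we show that a longer maximum can always be shortened.

**Assumption 1.** We have $m>q(n,r)$, and $\mathbf f=(f_1,\dots,f_m)$ belongs to $C^{r,\omega}$.

For $r\ge2$, the ratio $\mu=m/(n+1)$ then satisfies $64\mathrm er\mu\le2^\mu$. This holds at $\mu=11+2\log_2r\le11r$, and $2^\mu/\mu$ increases from there. Hence
$$2^{2n+3}(8\mathrm er\mu)^{n+1}\le2^{m-n}<2^m-2. \tag{7}$$

For $C^{r,\omega}$ maps into $\mathbb R^m$, write $\mathbf g\sim\mathbf h$ if $\max_jg_j-\max_jh_j$ is a finite signed sum of maxima of at most $m-1$ functions in $C^{r,\omega}$. This is an equivalence relation. By (5),
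$$b_J(\mathbf g)\equiv b_J(\mathbf h)\text{ for some }J\quad\Longrightarrow\quad\mathbf g\sim\mathbf h. \tag{8}$$
Our aim is $\mathbf f\sim0$. Assumption 1 is in force in Lemmas 2–5, where $Z$ is any closed set.

**Lemma 2.** *Let $\mathbf g\in C^{r,\omega}$, $\psi\in X_Z$, and $\lambda>0$. Suppose that for each $x\notin Z$ there is a $J$ such that*
$$b_J(\mathbf g(y)+t\psi(y))=0$$
*whenever $0\le t\le1$, $|y-x|\le\lambda d(x)$, and $\psi(y)\ne0$. Then $\mathbf g\sim\mathbf g+\psi$.*

*Proof.* We may assume $\lambda\le\lambda_0$. Take a $(\lambda/2)$-cover, and let $J(B)$ be a set that works for $x_B$. Add the finitely many maps $\sum_{J(B)=J}\theta_B\psi$ to $\mathbf g$, one $J$ at a time. Wherever step $J$ changes the map, $b_J$ vanishes both before and after it. Thus (8) applies to each step. □

Call $\mathbf g$ *$k$-separated* if there is an $\eta>0$ such that, for every $x\notin Z$, no $k$ components of $\mathbf g(x)$ lie in an interval of length $\eta\Omega(d(x))$. Denote
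$$S_Z=\{\psi\in X_Z:\mathbf f+\psi\text{ is }(n+2)\text{-separated}\}.$$

**Lemma 3.** *The set $S_Z$ is open and dense in $X_Z$.*

*Proof.* Impose separation only on the balls of one class. This is an open condition by (i). Since there are finitely many classes, it suffices to prove that it is dense.

Fix $\mathbf g\in\mathbf f+X_Z$. For a ball $B$ of the class, write
$$G(\xi):=\frac{\mathbf g(x_B+\lambda_0d_B\xi)}{\Omega(d_B)}=P(\xi)+R(\xi),\qquad|\xi|\le1,$$
where $P$ is the Taylor polynomial of degree $r$ at $0$. Both $R$ and its derivative are bounded independently of $B$. For a set $I$ of $n+2$ indices, put
$$\Sigma_I=\{\theta\mathbf 1-G_I(\xi):\theta\in\mathbb R,\ |\xi|\le1\}\cap[-2,2]^I.$$
The algebraic set $\{(\xi,v):v+P_I(\xi)\in\mathbb R\mathbf 1\}$ has dimension $n+1$. The set $\Sigma_I$ lies in the image of a uniformly bounded part of it under the uniformly Lipschitz map $(\xi,v)\mapsto v-R_I(\xi)$. By (R2), the $\eta$-neighborhood of $\Sigma_I$ in $\mathbb R^{n+2}$ has volume at most $C\eta$, with $C$ independent of $B$.

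Given $0<\tau<1$, we can therefore choose one $\eta>0$ and, for every $B$, a vector $c^B\in[-\tau,\tau]^m$ whose subvectors $c_I^B$ avoid all these neighborhoods. Then no $n+2$ components of $G(\xi)+c^B$ lie in an interval of length $\eta$. The required perturbation is $\sum\Omega(d_B)c^B\zeta_B$, summed over the class. Its norm is at most $C\tau$ by (ii). □

**Lemma 4.** *Let $\mathbf g\in C^{r,\omega}$ be $k$-separated, where $k=n+2$ if $r=1$ and $k=2n+4$ if $r\ge2$. There are $c,\lambda>0$ such that each $x\notin Z$ admits a $J$ with*
$$b_J(\mathbf g(y)+v)=0\qquad\text{for }|y-x|\le\lambda d(x),\quad|v|\le c\,\Omega(d(x)). \tag{9}$$
*Consequently, $\mathbf g\sim\mathbf g+\psi$ for all sufficiently small $\psi\in X_Z$.*

*Proof.* Write $\varepsilon=c\,\Omega(d(x))$. Choose $c$ so that no $k$ components of $\mathbf g(y)$ lie in an interval of length $8\varepsilon$ when $|y-x|\le d(x)/2$. Let $P$ be the Taylor polynomial of $\mathbf g$ of degree $r$ at $x$. Since $\Omega(\lambda t)\le\lambda\Omega(t)$ for $\lambda\le1$, a small $\lambda$, independent of $x$, gives $|\mathbf g-P|\le\varepsilon$ on $U=B(x,\lambda d(x))$. On $U$, no $k$ components of $P$ lie in an interval of length $6\varepsilon$.

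If $r=1$, the compact convex set $P(U)$ is at distance greater than $3\varepsilon$ from $\mathbb R\mathbf 1$. Separation gives a vector $a$ with $\sum a_j=0$, $\sum|a_j|=1$, and $a^TP\le-3\varepsilon$ on $U$. Now (6) gives (9).

If $r\ge2$ and (9) fails for $J$, there are $y\in U$ and $\theta\in\mathbb R$ with
$$P_j(y)>\theta-2\varepsilon\quad(j\in J),\qquad P_j(y)<\theta+2\varepsilon\quad(j\notin J).$$
Perturb $\theta$ so that the $2m$ numbers $P_j(y)-\theta\pm2\varepsilon$ are nonzero. Their signs determine membership in $J$, except for the at most $2n+3$ indices with $|P_j(y)-\theta|<2\varepsilon$. By (R1), applied in the variables $(y,\theta)$, the number of failing sets is at most the left side of (7). Hence some $J$ satisfies (9).

The last assertion follows from (i) and Lemma 2. □

**Lemma 5.** *If $\psi,\psi'\in S_Z$, then $\mathbf f+\psi\sim\mathbf f+\psi'$.*

*Proof.* First let $r\ge2$. Move from $\mathbf f+\psi$ to $\mathbf f+\psi'$ linearly, one component at a time. Among any $2n+4$ components of an intermediate map, at least $n+2$ are components of the same endpoint. Every map on the path is therefore $(2n+4)$-separated. By Lemma 4, its equivalence class is locally constant along the path, and hence constant.

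Now let $r=1$. Let $\Theta_s$ be the sum of the $\theta_B$ over the first $s$ classes. By Lemma 3, there are arbitrarily small $\phi\in X_Z$ for which all the maps $\psi+\Theta_s(\psi'-\psi)+\phi$ lie in $S_Z$. By Lemma 4, a small $\phi$ does not change the equivalence classes of the endpoints. It thus suffices to compare two maps $\mathbf g,\tilde{\mathbf g}\in\mathbf f+S_Z$ that differ only on the balls $2B$ of one class.

Since $m\ge n+2$, each of these balls admits a vector $a=a^B$ and an index $i=i(B)$ with
$$\sum a_j=0,\qquad\sum a_j\nabla g_j(x_B)=0,\qquad a_i=\max_j|a_j|=1.$$
Put $w_B=a^T\mathbf g$ and $\tilde w_B=a^T\tilde{\mathbf g}$. On $4B$, their gradients are $O(\omega(d_B))$ and their difference is $O(\Omega(d_B))$. Call $B$ *critical* unless both functions are positive throughout $4B$ or both are negative throughout $4B$. For a critical ball, both functions are $O(\Omega(d_B))$ on $4B$. By (ii), the map
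$$\mathbf h=\mathbf g-\sum_{B\text{ critical}}\zeta_Bw_B\mathbf 1_{\{i(B)\}} \tag{10}$$
belongs to $\mathbf f+X_Z$. Define $\tilde{\mathbf h}$ likewise from $\tilde{\mathbf g}$ and $\tilde w_B$.

For small $\lambda$, a ball $U=B(x,\lambda d(x))$ that meets some $3B$ of the class lies in $4B$. The maps $\mathbf h$ and $\tilde{\mathbf h}$ differ only on the balls $2B$. There, $a^T\mathbf h$ and $a^T\tilde{\mathbf h}$ both vanish or have the same constant sign. Hence $\mathbf h\sim\tilde{\mathbf h}$, by Lemma 2 and (6) applied to $\pm a$.

Finally, consider the segment from $\mathbf g$ to $\mathbf h$ on a ball $U\subset4B$, with $B$ critical. Take $c,\lambda$ from Lemma 4, and decrease $\lambda$ so that $w_B$ oscillates by at most $c\,\Omega(d(x))$ on $U$. If $w_B$ has a zero in $U$, then (9) covers the whole segment. Otherwise, the product of $a^T$ with the segment is $(1-t\zeta_B)w_B$, which never changes sign on $U$, and (6) applies. Lemma 2 gives $\mathbf g\sim\mathbf h$. Similarly, $\tilde{\mathbf g}\sim\tilde{\mathbf h}$. □

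**Theorem 1.** *Let $1\le r<\infty$. Every maximum of finitely many $C^{r,\omega}$ functions on $\mathbb R^n$ is a finite signed sum of maxima of at most $q(n,r)$ such functions. Consequently,*
$$A(n,C^{1,\omega})=n+1,\qquad A(n,C^{r,\omega})\le q(n,r),\qquad A(n,C^r)\le q(n,r).$$

*Proof.* We prove $\mathbf f\sim0$ under Assumption 1. Call a closed set $Z$ *good* if $\mathbf f+\psi\sim0$ for one, and hence by Lemma 5 for every, $\psi\in S_Z$. The empty set is good: Lemma 3 lets us take $\mathbf f+\psi$ uniformly close to $-\mathbf 1_J$, so that $b_J(\mathbf f+\psi)\equiv0$. Since $S_{\mathbb R^n}=\{0\}$, we must show that $\mathbb R^n$ is good.

Every polynomial map $P:\mathbb R^n\to\mathbb R^m$ of degree at most $r$ satisfies $b_J(P)\equiv0$ for some $J$. For $r=1$, apply (6) with $a^TP$ a nonpositive constant. For $r\ge2$, apply (R1) and (7) to the polynomials $P_j(y)-\theta$.

Let $E_J$ be the closure of the set of points where the Taylor polynomial of $\mathbf f$ has this property. These finitely many sets cover $\mathbb R^n$, and Taylor's theorem gives
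$$b_J(\mathbf f)\le C\,\Omega(\operatorname{dist}(\cdot,E_J)) \tag{11}$$
for nonempty $E_J$. It remains to show that $Z'=Z\cup E_J$ is good whenever $Z$ is good.

Put $\rho=\operatorname{dist}(\cdot,E_J)$, $d'=\min(d,\rho)$, and $D=\{\rho\ge2d\}$. Consider the Banach space
$$Y=\{(\psi,\psi')\in X_Z\times X_{Z'}:\psi=\psi'\text{ on }D\}.$$
In the cover of $\mathbb R^n\setminus Z$, let $\Theta$ be the sum of those $\theta_B$ for which $2B$ meets $D$. Then $\Theta=1$ on $D\setminus Z$ and $\Theta=0$ near $E_J\setminus Z$, so $\Theta X_Z\subseteq X_{Z'}$. The pairs $(\psi,\Theta\psi)$ and $(\psi',\psi')$ show that both projections of $Y$ are surjective, and hence open. By Lemma 3, $Y\cap(S_Z\times S_{Z'})$ is dense in $Y$.

Choose a pair $(\psi,\psi')$ in this dense set within distance $1$ of
$$\Big(-K\varphi_Z\mathbf 1_J,\ -K\big(\Theta\varphi_Z+(1-\Theta)\varphi_{Z'}\big)\mathbf 1_J\Big)\in Y. \tag{12}$$
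Outside $D$, we have $\rho\le2d'\le2d$. By (11) and (i), there are $c,C>0$, independent of $K$, such that
$$\min_J(\mathbf f+\psi')-\max_{J^c}(\mathbf f+\psi')\le(C-cK)\,\Omega(d')\qquad\text{outside }D.$$
The same holds with $\psi,d$ in place of $\psi',d'$. For large $K$, the functions $b_J(\mathbf f+\psi)$ and $b_J(\mathbf f+\psi')$ thus vanish outside $D$, and they agree on $D$. By (8), $Z'$ is good.

Induction on $m$ proves the first assertion. Lemma 1 and a cutoff give the upper bounds on $A$. Finally, the directional derivative of a $C^1$ representation of arity $n$ is a linear combination of maxima of at most $n$ linear functions. By [5, Theorem 5.4], $\max(0,x_1,\dots,x_n)$ has no such representation at $0$. □

## 4. Test Problems and Lower Bounds

In this section, we give two families of maxima that cannot be shortened. Both rely on the following observation.

Let $V$ be a real vector space with a finite ordered basis $v_j$. Attach to each $v_j$ a character $\chi_j$ of a group $\{\pm1\}^N$, that is, a product of coordinates. Each sign vector $\epsilon$ orders $V$: a nonzero $\sum c_jv_j$ is positive if $c_j\chi_j(\epsilon)>0$ for its first nonzero coefficient. Write $\max^\epsilon$ for the maximum in this order.

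**Lemma 6.** *Let $u_1,\dots,u_p$ be basis vectors. Suppose that the product $\chi^*$ of their characters is not a product of fewer than $p$ of the $\chi_j$. Put $\Lambda(\Phi)=\sum_\epsilon\chi^*(\epsilon)\Phi(\epsilon)$. Then $\Lambda$ annihilates the $\max^\epsilon$ of any $p$ or fewer vectors, but $\Lambda(\max^\epsilon(0,u_1,\dots,u_p))\ne0$.*

*Proof.* The differences of $p$ vectors span a space of dimension at most $p-1$. Its elements have at most $p-1$ different leading basis vectors. The maximum therefore depends on $\epsilon$ through at most $p-1$ characters. It is a linear combination of their products, all of which are orthogonal to $\chi^*$.

The hypothesis makes the characters of the $u_j$ independent. Let $u_p$ come last among the $u_j$ in the basis. Its coefficient in $\max^\epsilon(0,u_1,\dots,u_p)$ is $1$ when $u_p$ is positive and all other $u_j$ are negative, and is $0$ otherwise. This sign pattern occurs, and $\chi^*$ is constant on it. □

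**Problem 1.** Take a simple graph without cycles of length $3$ or $4$, with $k$ vertices and $\ell\ge1$ edges. Let $n=k+\ell+\nu$, $\nu\ge0$. Use variables $y_i$ for the vertices, $z_1,\dots,z_\ell$ for the edges, and $x_1,\dots,x_\nu$. Let $f$ be the maximum of $0$ and the polynomials
$$y_1;\qquad x_1,\dots,x_\nu;\qquad z_{2j-1}z_{2j}\ \ (1\le j\le\ell/2);\qquad z_e^2-y_iy_j\ \ (e=ij\text{ an edge}). \tag{13}$$
The list (13) has $p=n+1+\lfloor\ell/2\rfloor-k$ members.

**Theorem 2.** *Every $C^2$ representation (2) of this $f$ near $0$ has arity at least*
$$n+2+\lfloor\ell/2\rfloor-k.$$
*Hence, for $2\le r\le\infty$, we have $A(n,C^r)\ge n+2$ when $n\ge57$, and $A(n,C^r)\ge\frac32n-O(n^{2/3})$.*

*Proof.* Choose positive numbers $w_i,\gamma_e,\beta_j$ that are linearly independent over $\mathbb Q$, with $\beta_j>4\max w_i+\max\gamma_e$. For independent signs $\epsilon=(\sigma_0,(\sigma_e),(\tau_e),(\xi_j))$ and $s,t>0$, consider the points
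$$y_i=\sigma_0st^{2w_i},\qquad z_e=\sigma_est^{w_i+w_j}(1+\tau_et^{\gamma_e})\ \ (e=ij),\qquad x_j=\xi_jst^{\beta_j}. \tag{14}$$

Distinct quadratic monomials have different orders in $t$, except for the pairs $z_{ij}^2$, $y_iy_j$. Indeed, the other possible coincidences are $z_{ij}z_{ia}$ with $y_iz_{ja}$, and $z_{ij}z_{ab}$ with $z_{ia}z_{jb}$. These require a triangle or a $4$-cycle.

In the monomial basis of the polynomials of degree at most two, replace each $z_e^2$ by $z_e^2-y_iy_j$. On (14), this polynomial is asymptotic to $2\tau_es^2t^{2w_i+2w_j+\gamma_e}$ as $t\to0$. Every basis element is now asymptotic to a positive multiple of $\chi(\epsilon)s^at^b$, with $\chi$ a character. The pairs $(a,b)$ are distinct and independent of $\epsilon$.

Order the basis lexicographically by $(a,b)$. The order attached to $\epsilon$ then describes comparisons on (14), for all small $t$ and all $s$ sufficiently small in terms of $t$. Moreover, a polynomial of degree at most two that is $o(s^2)$ on (14) for every small $t$ must be zero.

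Suppose that (2) holds with arity at most $p$. After a translation in $g$, all its maxima vanish at $0$. Let $P_l^\epsilon$ be the $\max^\epsilon$ of the second-order Taylor polynomials of the $h_{lj}$, and let $T_l^\epsilon$ be its linear part. Denote the list (13) by $u_1,\dots,u_p$. Expanding (2) on (14) gives the polynomial identity
$$\max{}^\epsilon(0,u_1,\dots,u_p)=\sum_l\partial_lg(0)P_l^\epsilon+\frac12\sum_{l,l'}\partial_l\partial_{l'}g(0)\,T_l^\epsilon T_{l'}^\epsilon. \tag{15}$$

Deleting a final segment of the basis commutes with $\max^\epsilon$. In particular, $T_l^\epsilon$ does not depend on the signs $\tau_e$. The quadratic monomials containing some $x_j$ also form a final segment, and we delete them from (15). The remaining characters are the $\tau_e$, the $\xi_j$, and products of at most two of the signs $\sigma_0,\sigma_e$.

The product $\chi^*$ of the characters of (13) contains every $\tau_e$, every $\xi_j$, and $2\lfloor\ell/2\rfloor+1$ of the signs $\sigma$. It therefore needs at least $\ell+\nu+\lfloor\ell/2\rfloor+1=p$ factors. By Lemma 6, $\Lambda$ annihilates the first sum in (15), but not the left side. It also annihilates the second sum, which is independent of the $\tau_e$. This is a contradiction.

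The Robertson graph [15] has girth $5$, $k=19$, and $\ell=38$, which gives the assertion for $n\ge57$. For large $n$, take the incidence graph of a projective plane whose order is a power of two between $n^{1/3}$ and $2n^{1/3}$. It has girth $6$, $k=O(n^{2/3})$ vertices, and at least $n$ edges. Keeping $n-k$ edges proves the last assertion. □

TABLE 1: Instances of Problem 1.

| Graph | $n$ | Arity sufficient with $C^{1,1}$ data | Least arity with $C^2$ data |
|---|---|---|---|
| Robertson | 57 | 58 | 59 |
| Plane of order 4 | 147 | 148 | 159 |
| Plane of order 16 | 5187 | 5188 | 6963 |

**Problem 2.** Let $k=n-1\ge2$. Choose distinct positive integers $\Delta_1,\dots,\Delta_k$ with $\Delta_k=\max_i\Delta_i<2\min_i\Delta_i$, for example $\Delta_i=k+i$. Put $w_i=\Delta_i+\dots+\Delta_k$, and choose $W$ so that every $a_i=W/w_i$ is a positive even integer. Then $a_1<\dots<a_k$. Let $a_k+1\le r<\infty$ and $\rho_i=r+1-a_i\ge2$.

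Let $\Gamma\subset\mathbb R\times\mathbb R^k$ be the Cantor set of points $(s,\gamma(s))$, where
$$s=\sum_{j\ge1}\delta_j4^{-j},\qquad\gamma_i(s)=\sum_{j\equiv i\ (\mathrm{mod}\ k)}\frac{\delta_j}{j}\,4^{-j\rho_i},\qquad\delta_j\in\{0,1\}. \tag{16}$$
Let $u_1,\dots,u_{2k-1}$ be the polynomials
$$y_i^{a_i}-y_k^{a_k}\ \ (i<k),\qquad y_iy_{i+1}^{a_{i+1}-1}\ \ (i<k),\qquad y_k^{a_k+1}. \tag{17}$$
Let $U_j$ be a $C^r$ function whose Taylor polynomial at each $(s,\gamma(s))$ is $(s',x)\mapsto u_j(x-\gamma(s))$. Put $f=\max(0,U_1,\dots,U_{2k-1})$.

**Theorem 3.** *The functions $U_j$ exist, and every $C^r$ representation (2) of $f$ near a point of $\Gamma$ has arity at least $2n-2$. In particular, $A(4,C^r)\ge6$ for $11\le r<\infty$.*

*Proof.* We first check (R3). By (16), $|\gamma_i(s)-\gamma_i(s')|=o(|s-s'|^{\rho_i})$ uniformly. For each monomial $y^\alpha$ in (17), there is an $l$ such that it involves only $y_1,\dots,y_l$ and $|\alpha|\ge a_l$. For $\beta\le\alpha$ with $\beta\ne\alpha$, the quantity in (R3) is a multiple of $(\gamma(s)-\gamma(s'))^{\alpha-\beta}$. It has the required order because
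$$\rho_l(|\alpha|-|\beta|)\ge\rho_l+|\alpha|-|\beta|-1\ge r-|\beta|.$$
For all other derivatives it is zero. Thus the $U_j$ exist.

Next, let a $C^r$ function $h$ vanish on a nonempty relatively open set $\Gamma'\subseteq\Gamma$. We claim that
$$\partial_x^\alpha h=0\text{ on }\Gamma'\qquad\text{if }\alpha_1+\dots+\alpha_i<a_i\text{ for all }i. \tag{18}$$
Changing a digit $\delta_j$ with $j\equiv i$ moves a point of $\Gamma$ by $\pm(\kappa,\kappa^{\rho_i}e_i/j)$, where $\kappa=4^{-j}$. Since $\rho_i\ge2$, the $s$-derivative of any $C^1$ function vanishing on $\Gamma'$ also vanishes there.

Suppose that $H=\partial_x^\beta h$ vanishes on $\Gamma'$ and $|\beta|\le a_i-2$. Then $H\in C^{\rho_i+1}$, and its $s$-derivatives up to that order vanish on $\Gamma'$. Evaluation at the displaced point gives
$$0=o(\kappa^{\rho_i+1})\pm\frac{\kappa^{\rho_i}}j\big(\partial_{x_i}H(s,\gamma(s))+o(1)\big).$$
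Hence $\partial_{x_i}H=0$ on $\Gamma'$. Applying this for $i=1,\dots,k$ in turn proves (18).

Fix $(s,\gamma(s))\in\Gamma'$. For signs $\epsilon=(\sigma,\tau)$, consider the curves $(s,\gamma(s)+y)$ with
$$y_i=\sigma_it^{w_i}(1+\tau_it^{i/k})\ \ (i<k),\qquad y_k=\sigma_kt^{w_k},\qquad t\downarrow0. \tag{19}$$
On them, $y_k^{a_k}$ and the polynomials (17) are asymptotic to
$$t^W,\qquad a_i\tau_it^{W+i/k},\qquad\sigma_i\sigma_{i+1}t^{W+\Delta_i},\qquad\sigma_kt^{W+\Delta_k}.$$
Let $V$ have these $2k$ polynomials as a basis, ordered by their distinct exponents. The $2k-1$ nontrivial characters are independent, so Lemma 6 applies to (17). Call a quantity *negligible* if it is $o(t^{W+\Delta_k})$. No nonzero element of $V$ is negligible on any of the curves.

We show that $h$ equals an element $[h]\in V$, independent of $\epsilon$, up to a negligible error. The Taylor remainder is negligible because $rw_k\ge W+\Delta_k$. By (18), each Taylor monomial contains, for some $l$, at least $a_l$ factors from $y_1,\dots,y_l$. Its order in $t$ is therefore $W$ plus a sum of the $\Delta_i$, with repetitions allowed. Two or more summands make it negligible. The remaining monomials are $y_l^{a_l}$, $y_{l-1}y_l^{a_l-1}$, and $y_l^{a_l}y_k$. The first two lie in $V$, and the last differs negligibly from $y_k^{a_k+1}$.

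Now suppose that (2) holds near a point of $\Gamma$ with arity at most $2k-1$. By successive shrinking, find a nonempty relatively open $\Gamma'$ on which each difference $h_{lj}-h_{lj'}$ vanishes identically or nowhere. Fix a point of $\Gamma'$, discard the functions inactive there, and shrink $\Gamma'$ accordingly. Choose one remaining function $h_l$ from each maximum. Then $g(h_1,\dots,h_L)$ and all $h_{lj}-h_l$ vanish on $\Gamma'$. On (19),
$$f=g(h_1,\dots,h_L)+\sum_l\partial_lg(h_1,\dots,h_L)\max_j(h_{lj}-h_l)+O(t^{2W}).$$
Each factor $\partial_lg$ has the form $c_l+c_l'y_k+o(t^{\Delta_k})$. Up to negligible errors, multiplication by it is a linear map $M_l:V\to V$ independent of $\epsilon$. Hence
$$\max{}^\epsilon(0,u_1,\dots,u_{2k-1})=[g(h_1,\dots,h_L)]+\sum_lM_l\max_j{}^\epsilon\,[h_{lj}-h_l].$$
Applying $\Lambda$ contradicts Lemma 6.

For $n=4$, take $\Delta=(5,4,6)$ and $W=60$, so that $a=(4,6,10)$. □

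## 5. Application to Complementarity Reformulations

Theorem 1 limits the size of the complementarity blocks needed to express a nonsmooth equation, however many pieces the equation has.

**Corollary 1.** *Let $G:\mathbb R^n\to\mathbb R^n$ have components (2) of class $C^{r,\omega}$, $1\le r<\infty$, and put $q=q(n,r)$. Near each point, $G(x)=0$ is equivalent to the solvability in $v$ of a vertical complementarity system*
$$Sv=0,\qquad\min_{1\le j\le q}\{v_l-h_{lj}(x)\}=0,\quad l=1,\dots,L, \tag{20}$$
*where $h_{lj}\in C^{r,\omega}$ and $S$ has entries $0,\pm1$. Moreover, $G$ can be evaluated locally from the $h_{lj}$ by linear operations and $\lceil\log_2q\rceil$ layers of medians with constant bounds.*

*Proof.* By Lemma 1 and Theorem 1, $G=Sv$ locally, with $v_l=\max_{j\le q}h_{lj}$. The second group of equations in (20) defines these maxima. Each can be evaluated on a binary tree, using $\max(a,b)=a+\operatorname{mid}(0,u,b-a)$ for a sufficiently large constant $u$. □

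Each equation $w=\operatorname{mid}(0,u,b-a)$ is a row of (1). Thus $G(x)=0$ locally becomes an MCP with $x$ free and auxiliary variables $w$. Its data are as smooth as those of $G$, and its nesting depth depends only on $n$ and $r$. This is an existence statement, and no efficiency is claimed for the reformulation.

## 6. Conclusions

For each fixed finite order of smoothness, composite maximum functions need locally only linearly many arguments per maximum. The affine bound $n+1$ remains exact for Lipschitz gradients. It fails for $C^2$ representations when $n\ge57$, even for maxima of quadratic polynomials, and it fails for $n=4$ when $11\le r<\infty$.

The constants in (4) do not match. We have not determined the least dimension in which $n+1$ fails, nor whether $A(n,C^r)$ stays bounded as $r$ grows. Our upper bound does not cover $C^\infty$ representations.

## Data Availability

No data were used. The entries of Table 1 follow from Theorems 1 and 2.
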